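# CONSISTENCY OF BAYESIAN VARIABLE SELECTION WITH MANY ADAPTIVELY CHOSEN REGRESSORS

Claude

*Autonomous unpublished manuscript*

Variable selection with intrinsic priors is known to be consistent for a fixed number of nonrandom regressors. We let each row of the design depend on earlier responses, let the number of regressors exceed the sample size, and let the true model grow. We determine the largest possible probability of selecting a wrong model, up to a constant factor per true regressor. For true models of bounded size this gives a necessary and sufficient condition for consistency, and it separates encompassing from above and encompassing from below. For growing true models it gives a sharp critical size, which is at most logarithmic under the usual model priors.

## 1. Introduction

A Bayesian variable selector is consistent if the posterior probability of the model that generated the data tends to one. Casella, Girón, Martínez and Moreno (2009, Theorem 4 and Corollary 2) proved this for two procedures based on intrinsic priors, with a nonrandom design and a fixed number $k$ of regressors.

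Later work allowed $k$ to grow. Moreno, Girón and Casella (2010) treated pairwise comparisons. Johnson and Rossell (2012) and Moreno, Girón and Casella (2015) identified a barrier at $k\approx n^{1/2}$ for the uniform model prior, and the latter removed it with a hierarchical prior. For $k>n$ see Narisetty and He (2014), Castillo, Schmidt-Hieber and van der Vaart (2015), Yang, Wainwright and Jordan (2016) and Rossell (2022). In these papers the design does not depend on the errors.

In sequential experiments and feedback systems it does. Lai and Wei (1982) developed the theory of least squares for such designs. Pötscher (1989), Wei (1992) and Lai and Lee (1997) gave sufficient conditions for consistent selection in fixed dimension. Khamaru et al. (2021) and Lin et al. (2023) showed that feedback can multiply the scaled error of a single coefficient by the dimension. To our knowledge, the effect of feedback on Bayesian selection in growing dimension has not been determined.

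We determine it here. Suppose that the true model has $\tau$ regressors, that each regressor has prior inclusion odds $q$, and that the sparse eigenvalues of $\mathbf X'\mathbf X$ are at least $\ell$. Put $L=\log(nk/q)$. For selection from below, the worst-case error probability is governed by

$$
kq\sqrt{\frac Ln}\,\Big\{\frac n\ell\Big(1+\frac L\tau\Big)\Big\}^{\tau/2},
$$

up to a factor $C^{\tau}$ in either direction. For selection from above there is a further factor $\sqrt k$.

Two of our tools are borrowed. The upper bound uses Gaussian mixture martingales [de la Peña, Klass and Lai (2004), Abbasi-Yadkori, Pál and Szepesvári (2011)], scaled to the smallest eigenvalue in the spirit of Whitehouse, Wu and Ramdas (2023) and Janz (2026). The lower bound begins by choosing design points orthogonal to the current estimation error. That device underlies an example of Lai and Wei (1982); see also Lattimore (2023) and Chen, Qian, Rakhlin and Zhivotovskiy (2026). We combine it with a sequential race among the irrelevant regressors. The race shows that the costs of feedback and multiplicity multiply, with no logarithmic loss, while the sparse eigenvalues remain large.

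Section 2 describes the procedures and the designs. Section 3 studies the residual sums of squares under feedback, and Section 4 proves the main theorem. Section 5 makes a comparison with nonrandom designs, and Section 6 is a discussion. The Bayes factor calculations are in the Appendix.

## 2. Intrinsic procedures and adaptive designs

Consider

$$
y_t=\mathbf x_t'\boldsymbol\alpha+\varepsilon_t,\qquad t=1,\dots,n,\qquad \mathbf x_t\in\mathbb R^k,\quad x_{t1}=1 .
$$

A model $M_J$ is indexed by a set $J\subseteq F=\{1,\dots,k\}$ containing 1, and $j=|J|$. Its design matrix, hat matrix and residual sum of squares are $\mathbf X_J$, $\mathbf H_J$ and $RSS_J$. The true model is $T=\{1\}\cup\{i:\alpha_i\ne0\}$, of size $\tau$. When $J\supseteq T$ we write $s=j-\tau$.

### 2.1. The two procedures

For $I\subseteq J$ with $|I|=i$, put $\mathcal B_{IJ}=RSS_J/RSS_I$. By equation (7) of Casella et al. (2009), the Bayes factor for intrinsic priors in favor of $M_J$ is $BF_{JI}=\frac2\pi\int_0^{\pi/2}f_{JI}(\varphi)\,d\varphi$, where

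$$
f_{JI}=\Big(\frac h{1+h}\Big)^{(j-i)/2}\Big(\frac{1+h}{\mathcal B_{IJ}+h}\Big)^{(n-i)/2},\qquad h=\frac{(j+1)\sin^2\varphi}{n}.\tag{1}
$$

We compare all models of size at most $m$, with prior probabilities proportional to $q^j$, where $0<q\le1$.

- *Selection from below* (VSB) uses $P(M_J|\mathbf y,\mathbf X)\propto q^jBF_{J1}$. For it we put $\psi=1$.
- *Selection from above* (VSA) uses $P(M_J|\mathbf y,\mathbf X)\propto q^j/BF_{FJ}$. For it we take $m=k$ and put $\psi=k$.

The original procedures have $q=1$ and $m=k$. We write $\widehat M$ for a model of highest probability.

### 2.2. Designs and assumptions

A design is *adaptive* if, for some filtration $(\mathcal F_t)$, the row $\mathbf x_t$ is $\mathcal F_{t-1}$-measurable, and $\varepsilon_t$ is $\mathcal F_t$-measurable, $\mathrm N(0,\sigma^2)$ and independent of $\mathcal F_{t-1}$. Let $\mathcal D$ be the class of adaptive designs that always satisfy

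$$
\sum_tx_{ti}^2\le n\quad(i\le k),\qquad \lambda_{\min}(\mathbf X_J'\mathbf X_J)\ge\ell\quad(j\le2m).\tag{2}
$$

All of $k,m,\tau,q,\ell,\boldsymbol\alpha$ may depend on $n$. Define

$$
L=\log\frac{nk}q,\qquad g=kq\sqrt{\frac\psi n},\qquad \omega=\frac n\ell\Big(1+\frac L\tau\Big),\qquad r=g\sqrt L\,\omega^{\tau/2},
$$

and note that $r\ge g\ge e^{-L}$. We assume the following throughout.

**(A1)** $\tau<m\le k$, $\;L\le n^{1/4}$ and $mL^2\le\ell\le n$.

**(A2)** $\sum_{i>1}\alpha_i^2\le K\sigma^2$ for a constant $K$, and $\ell\min_{i\in T\setminus\{1\}}\alpha_i^2/(\sigma^2mL)\to\infty$.

Condition (A2) is void when $\tau=1$, and it follows from (A1) when the true model and its parameters are fixed. By scale invariance we take $\sigma=1$. All statements are for sufficiently large $n$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section 3 and may depend on $K$ afterwards.

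## 3. Sampling behavior of the residual sums of squares

Put $Q_J=\boldsymbol\varepsilon'\mathbf H_J\boldsymbol\varepsilon$. For $J\supseteq T$,

$$
RSS_J=\|\boldsymbol\varepsilon\|^2-Q_J,\qquad \Delta_J:=RSS_T-RSS_J=Q_J-Q_T .
$$

Under feedback $\Delta_J$ need not be chi-square, so the beta laws available for nonrandom designs have to be replaced.

### 3.1. Bounds valid for every design

Let $\mathcal A$ be the event that $|\|\boldsymbol\varepsilon\|^2-n|\le n/L$ and $Q_J\le28mL$ for all $J$ with $j\le2m$.

**Theorem 1.** *For every design in $\mathcal D$:*

(i) *$P(\mathcal A^c)\le3e^{-2L}$.*

(ii) *If $e^\tau r\le1$, there is an event $\mathcal A'$ of probability at least $1-8e^{-2L}$ such that, for all $J\supsetneq T$ with $j\le m$,*

$$
Q_J\le CsL\ \text{ on }\mathcal A',\qquad E(e^{Q_J/2};\mathcal A')\le C^{s\tau}\sqrt L\,\omega^{(j-1)/2}.
$$

**Proof.** Write $\mathbf V=\mathbf X_J'\mathbf X_J$ and $\mathbf S=\mathbf X_J'\boldsymbol\varepsilon$. Successive conditioning shows that $\exp(\theta'\mathbf S-\theta'\mathbf V\theta/2)$ has mean one for each $\theta$. Integrating against $\mathrm N(0,\lambda^{-1}\mathbf I)$, we see that

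$$
Z_J(\lambda)=\det(\mathbf I+\mathbf V/\lambda)^{-1/2}\exp\{\mathbf S'(\mathbf V+\lambda\mathbf I)^{-1}\mathbf S/2\}
$$

also has mean one.

Part (i). The inequalities $Z_J(1)\le e^{3jL}$ hold for all $J$ except with probability at most $\sum_jk^je^{-3jL}\le2e^{-2L}$. For $j\le 2m$ we have $\mathbf V\ge\mathbf I$ and $\det(\mathbf I+\mathbf V)\le(1+n)^j$, so they imply $Q_J\le14jL$. The condition on $\|\boldsymbol\varepsilon\|^2$ fails with probability at most $2\exp\{-n/(8L^2)\}\le e^{-2L}$.

Part (ii). The hypothesis gives $\tau\le L$ and $\tau\log\omega\le2L$. Put $\eta=\tau/(\tau+L)$ and

$$
Z_J=\sum_{\nu\ge0}2^{-\nu/2}Z_J(2^\nu\eta\ell),\qquad EZ_J\le4 .
$$

Choose $\nu$ with $2^\nu\ell\le\lambda_{\min}(\mathbf V)<2^{\nu+1}\ell$, and let $\lambda=2^\nu\eta\ell$. Then $\mathbf V+\lambda\mathbf I\le(1+\eta)\mathbf V$. The other $j-1$ eigenvalues of $\mathbf V$ have sum at most $jn$, and hence product at most $en^{j-1}$. Thus $\det(\mathbf I+\mathbf V/\lambda)\le C^j\eta^{-1}(2^{-\nu}\omega)^{j-1}$, and

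$$
\exp\Big\{\frac{Q_J}{2(1+\eta)}\Big\}\le C^j\sqrt L\,\omega^{(j-1)/2}Z_J.\tag{3}
$$

Let $\mathcal A'$ be the event that $Z_J\le e^{3sL}$ for all the $J$ in question. Its complement has probability at most $4\sum_sk^se^{-3sL}\le8e^{-2L}$. Since $j-1\le s\tau$, inequality (3) gives $Q_J\le CsL$ on $\mathcal A'$. Hence $\eta Q_J\le Cs\tau$ there, and taking expectations in (3) finishes the proof. □

### 3.2. A least favorable design

We use the following consequence of Baraniuk, Davenport, DeVore and Wakin (2008, Lemma 5.1 and Theorem 5.2). Let $\mathbf R$ be a matrix of independent random signs with $N$ rows and at most $k+1$ columns, where $m\log k=o(N)$. With probability at least $1-2e^{-cN}$,

$$
\tfrac23N\|\mathbf a\|^2\le\|\mathbf R\mathbf a\|^2\le\tfrac43N\|\mathbf a\|^2\quad\text{for all $\mathbf a$ with at most $3m$ nonzero entries.}\tag{4}
$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. For each $D\ge2$ there is $c_0>0$ such that, if $\ell\le c_0n$, some design in $\mathcal D$ has $\mathbf X_T'\mathbf X_T\le2n\mathbf I$ and*

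$$
P\Big(\mathcal A\cap\Big\{\max_{J\supset T,\ j=\tau+1}e^{\Delta_J/2}\ge\Big(\frac DC\Big)^\tau\frac kg\Big\}\Big)\ge\frac1C\min\{1,D^{-\tau}r\}.
$$

**Proof.** Take $T=\{1,\dots,\tau\}$ and $d=\tau+1$. An absolute constant $C_0\ge1$ is fixed in Step 3. The constant $c_0$ is then taken small in terms of $C_0$ and $D$, with $c_0\le(eD)^{-2}$. In particular,

$$
\omega^{\tau/2}\ge(eD)^\tau,\qquad D^{-\tau}r\ge e^{-L}.\tag{5}
$$

Fix a sign matrix with $\lfloor n/2\rfloor$ rows and columns $\Phi_0,\dots,\Phi_k$ that satisfies (4). After changing the signs of rows we may assume that $\Phi_1=\mathbf 1$. Let $p$ be the least power of two with $p\ge\tau$. Let $\mathbf W_0$ consist of $\tau$ columns of a Hadamard matrix of order $p$, the first being $\mathbf 1$.

The matrix $\mathbf W=\mathbf X_T$, with rows $\mathbf w_t'$, is nonrandom. It repeats the block $\mathbf W_0$ through the first $\lceil n/2\rceil$ rows and equals $(\Phi_1,\dots,\Phi_\tau)$ in the second half. Thus $(n/4)\mathbf I\le\mathbf W'\mathbf W\le2n\mathbf I$. Feedback enters only the columns $i>\tau$. To *give up* means to set these columns to zero for the rest of the first half and to $\Phi_i$ in the second half.

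*Step 1: steering.* In the first $n_1=p\lfloor n/(4p)\rfloor$ rows, all columns $i>\tau$ equal one column $\mathbf z$, which is built block by block. Put

$$
n_0=\frac{C_0n}{\omega}=\frac{C_0\tau\ell}{\tau+L}\ge\frac{\tau L}2,\qquad \mathbf V_0=n_0\mathbf I_d,\qquad \theta_0=(0,\dots,0,12\sqrt{d/n_0})'.
$$

For $\theta\in\mathbb R^d$ let $\gamma(\theta)$ be minus its first $\tau$ coordinates divided by its last. On the ball $\|\theta-\theta_0\|\le3\sqrt{d/n_0}$ we have $\|\gamma(\theta)\|\le1/3$.

In block $b$, whose errors are $\mathbf e_b$, let $\mathbf z$ equal $\mathbf W_0\gamma(\theta_{b-1})$. With $\mathbf B_b=(\mathbf W_0,\mathbf W_0\gamma(\theta_{b-1}))$, set

$$
\mathbf V_b=\mathbf V_{b-1}+\mathbf B_b'\mathbf B_b,\qquad\theta_b=\theta_{b-1}+\mathbf V_b^{-1}\mathbf B_b'\mathbf e_b,\qquad\mathbf G_b=\mathbf B_b\mathbf V_b^{-1}\mathbf B_b'.
$$

We stop and give up if $\theta_b$ leaves the ball. Because $\mathbf B_b\theta_{b-1}=0$,

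$$
\mathbf V_b\theta_b=n_0\theta_0+\sum_{b'\le b}\mathbf B_{b'}'\mathbf e_{b'},\qquad
\theta_b'\mathbf V_b\theta_b=144d+\sum_{b'\le b}\mathbf e_{b'}'\mathbf G_{b'}\mathbf e_{b'}.\tag{6}
$$

The stopped sequence $\theta_b$ is a martingale. Its increments have conditional covariance

$$
\mathbf V_b^{-1}(\mathbf V_b-\mathbf V_{b-1})\mathbf V_b^{-1}\le\mathbf V_{b-1}^{-1}-\mathbf V_b^{-1}.
$$

By Doob's inequality it leaves the ball with probability at most $1/9$.

Write $\theta,\mathbf V$ for the final values. We have $\|\mathbf G_b\|\le2p/n_0\le8/L$ and

$$
-\sum_b\log\det(\mathbf I-\mathbf G_b)=\log\det(\mathbf V/n_0)\le dL .
$$

It follows that $\sum\operatorname{tr}\mathbf G_b^2\le8d$ and $\sum\operatorname{tr}\mathbf G_b\ge\log\det(\mathbf V/n_0)-8d$. The martingale $\sum(\mathbf e_b'\mathbf G_b\mathbf e_b-\operatorname{tr}\mathbf G_b)$ has variance at most $16d$. By the Chebyshev and Markov inequalities, each of

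$$
\theta'\mathbf V\theta\ge\log\det(\mathbf V/n_0)-20d,\qquad\Big\|\sum_{t\le n_1}\mathbf w_t\varepsilon_t\Big\|^2\le9\tau n_1\tag{7}
$$

fails with probability at most $1/9$. We give up if either fails. Step 1 therefore succeeds with probability at least $2/3$.

Suppose that it does. Let $\beta$ be the last coordinate of $\theta$ and let $\gamma=\gamma(\theta)$. Let $\mathbf v$ equal $\mathbf z-\mathbf W\gamma$ on the first $n_1$ rows and zero elsewhere, and put $U=\|\mathbf v\|^2$. The ball condition and (6) give

$$
81d\le n_0\beta^2\le n_0\|\theta\|^2\le225d,\qquad\theta'\mathbf V\theta=n_0\|\theta\|^2+\beta^2U,\tag{8}
$$

$$
\beta\mathbf v'\boldsymbol\varepsilon=\beta^2U+n_0\theta'(\theta-\theta_0)\ge\beta^2U-45d.\tag{9}
$$

Let $U_0\ge n_0$ be the Schur complement of the block $(n_0+n_1)\mathbf I_\tau$ in $\mathbf V$. By (6) and (7),

$$
\theta'\mathbf V\theta=\frac{\|\sum_{t\le n_1}\mathbf w_t\varepsilon_t\|^2}{n_0+n_1}+\beta^2U_0\le9\tau+\beta^2U_0,
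$$

so (8) implies $U_0\ge U$. Since $\det\mathbf V=(n_0+n_1)^\tau U_0$, we obtain from (7) and (8), for small $c_0$,

$$
\beta^2U\ge\tau\log\frac{\omega}{5C_0}+\log^+\frac U{n_0}-245d\ \ge\ \frac\tau2\log\omega\ \ge\ 4.\tag{10}
$$

*Step 2: the race.* Condition on a successful Step 1. Put

$$
\Lambda=2(k-\tau)\max\{1,D^\tau/r\},\qquad n_2=\lfloor n/8\rfloor,\qquad\delta^2=\frac{8\log\Lambda+160}{\beta^2n_2}.
$$

By (5), $2\le\Lambda\le e^{2L}$. Hence $\beta^2\delta^2=O(L/n)$, and (8) gives $\delta\le1/2$ for small $c_0$. By (10), the interval $\mathcal I=[\beta,\beta+U^{-1/2}]$ lies in $[\beta,3\beta/2]$.

Let $\mathbf R=(R_{bi})$, $b\le n_2$, $i>\tau$, consist of independent random signs drawn before sampling. Define

$$
\xi_i(b)=\delta\sum_{b'\le b}R_{b'i}\varepsilon_{n_1+b'},\qquad Y_i(b)=\sqrt U\int_{\mathcal I}\exp\{a\xi_i(b)-a^2\delta^2b/2\}\,da .
$$

Let $b_0$ be the least integer with $\beta^2\delta^2b_0\ge\frac12\log\Lambda$. Let $E_i$ be the event that $Y_i(b)\ge\Lambda$ for some $b\in[b_0,n_2]$. Since $Y_i$ is a positive martingale with mean one, $P(E_i)\le1/\Lambda$.

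For a lower bound we use the change of measure familiar from sequential testing. Let $\widetilde P$ be the law under which $a$ is uniform on $\mathcal I$ and, given $a$, the variables $R_{bi}\varepsilon_{n_1+b}$ are independent $\mathrm N(a\delta,1)$. Its likelihood ratio process is $Y_i$.

Under $\widetilde P$ write $\xi_i(b)=a\delta^2b+\delta\sqrt b\,\zeta_b$, where $\zeta_b\sim\mathrm N(0,1)$. For $a,a'\in\mathcal I$ we have $\beta^2/4\le a'a-a'^2/2\le9\beta^2/8$. Therefore

$$
\beta^2\delta^2b/8-5\zeta_b^2\le\log Y_i(b)\le2\beta^2\delta^2b+\zeta_b^2 .
$$

With $\widetilde P$-probability at least $0.9$, both $|\zeta_{b_0}|$ and $|\zeta_{n_2}|$ are at most 2. In that case $Y_i(b_0)\le e^5\Lambda$ and $Y_i(n_2)\ge\Lambda$.

Each increment of $\log Y_i$ is at most $2\beta^2\delta^2$ plus $3\beta\delta/2$ times the modulus of a standard normal variable. So all increments are at most 1 with probability tending to one. Thus, with $\widetilde P$-probability at least $1/2$, $E_i$ occurs and $Y_i\le e^5\Lambda$ at the first $b\ge b_0$ with $Y_i(b)\ge\Lambda$. Changing measure at that time gives $P(E_i)\ge1/(2e^5\Lambda)$.

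Now take $i\ne i'$, and stop $Y_i$ and $Y_{i'}$ at their respective hitting times. For fixed $a,a'$, one step multiplies the product of the two stopped integrands by a factor with conditional mean 1 or $\cosh(aa'\delta^2)$. Hence

$$
\Lambda^2P(E_i\cap E_{i'})\le\cosh(9\beta^2\delta^2/4)^{n_2}=\exp\{O(L^2/n)\}\le2 .
$$

The second moment inequality now yields

$$
P\Big(\bigcup_iE_i\Big)\ge\frac{\{\sum_iP(E_i)\}^2}{\sum_{i,i'}P(E_i\cap E_{i'})}\ge c\min\{1,D^{-\tau}r\}.\tag{11}
$$

*Step 3: completing the design.* We give up if $\mathbf R$ violates (4). Otherwise, in row $t=n_1+b$ set $x_{ti}=\mathbf w_t'\gamma+\delta R_{bi}$ for $i>\tau$. Continue through the first $b=b_*\ge b_0$ at which some $Y_{i_*}(b)\ge\Lambda$, and give up if this has not happened by $b=n_2$.

After the race, set $x_{ti}=\mathbf w_t'\gamma$ for all $i>\tau$ until the end of the first half. In the second half, column $i_*$ remains $\mathbf W\gamma$, and every other column $i>\tau$ is $(\Phi_i+\Phi_0)/2$. This design is adaptive.

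We check (2). On the first half, let $\bar{\mathbf z}$ be $\mathbf z$ continued by $\mathbf W\gamma$. Then $\|\bar{\mathbf z}\|^2\le n/4$, and the race adds to each column a vector of squared norm at most $n/32$. So every column $i>\tau$ has squared norm at most $n/2$ on each half, whether or not we give up. If we give up, the eigenvalue condition follows from (4) on the second half.

If we do not, let $\mathbf v_*$ be column $i_*$ minus $\mathbf W\gamma$. Then

$$
U_*:=\|\mathbf v_*\|^2=U+\delta^2b_*,\qquad\mathbf v_*'\boldsymbol\varepsilon=\mathbf v'\boldsymbol\varepsilon+\xi_{i_*}(b_*).
$$

Since $2(k-\tau)\ge k/\tau$, we have $\Lambda\ge k/\tau$ and $\Lambda\ge(D/2)^\tau k/r$. Together with (5), this shows that $\Lambda\omega^{\tau/2}$ is at least each of $e^\tau$, $k$ and $q^{-1}\sqrt{n/(kL)}$. The last two bounds give $(\Lambda\omega^{\tau/2})^4\ge e^L/L$. By (10) and the choice of $b_0$,

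$$
\beta^2U_*\ge\tfrac12\log(\Lambda\omega^{\tau/2})\ge(\tau+L)/12 .
$$

Using (8), we conclude that

$$
U_*\ge\frac{n_0(\tau+L)}{5400\,\tau}=\frac{C_0\ell}{5400}.\tag{12}
$$

Let $\mathbf a$ have at most $2m$ nonzero entries. Split it into $\mathbf a_T$, the entry $a_*$ in position $i_*$, and the remainder $\mathbf a_0$, whose entries have sum $\bar a$. On the second half, (4) gives

$$
\|\mathbf X\mathbf a\|^2\ge\frac n{16}\big(\|\mathbf a_T+a_*\gamma\|^2+\|\mathbf a_0\|^2+\bar a^2\big).\tag{13}
$$

On the first half,

$$
\mathbf X\mathbf a=a_*\mathbf v_*+\mathbf W(\mathbf a_T+a_*\gamma)+\bar a\,\bar{\mathbf z}+\delta\mathbf R\mathbf a_0,
$$

where the last term is present only in the rows of the race. By (4) and (13), each of the last three terms has squared norm at most $16\|\mathbf X\mathbf a\|^2$. As $\mathbf v_*$ vanishes on the second half, $a_*^2U_*\le169\|\mathbf X\mathbf a\|^2$. Therefore

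$$
\|\mathbf a\|^2\le(32/n+338/U_*)\|\mathbf X\mathbf a\|^2 .
$$

By (12), this is at most $\|\mathbf X\mathbf a\|^2/\ell$ when $C_0$ is a large absolute constant and $c_0\le1/64$. The design belongs to $\mathcal D$.

*Step 4: the size of $\Delta_J$.* Let $J=T\cup\{i_*\}$. For $a\in\mathcal I$, (9) gives $a\mathbf v'\boldsymbol\varepsilon-a^2U/2\ge\beta^2U/2-69d$. Since $\mathbf v_*$ lies in the column space of $\mathbf X_J$,

$$
e^{Q_J/2}\ge\exp\Big\{\frac{(\mathbf v_*'\boldsymbol\varepsilon)^2}{2U_*}\Big\}
=\sqrt{\frac{U_*}{2\pi}}\int_{\mathbb R}e^{a\mathbf v_*'\boldsymbol\varepsilon-a^2U_*/2}\,da
\ge C^{-\tau}\sqrt{\frac{U_*}U}\,e^{\beta^2U/2}\Lambda .
$$

By (10) and (12), the right side is at least $C^{-\tau}\sqrt L\,\omega^{\tau/2}\Lambda$, and hence at least $(D/C)^\tau k/g$.

It remains to bound $Q_T$. Let $\mathcal G$ be generated by the first $n_1$ errors and all the products $R_{bi}\varepsilon_{n_1+b}$. The success of Step 1 and the events $E_i$ belong to $\mathcal G$. Changing the sign of an error together with its row of $\mathbf R$ preserves both the joint law and these products. So, given $\mathcal G$, the errors after time $n_1$ have independent symmetric signs.

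On the $\mathcal G$-event $\sum_{b\le n_2}\varepsilon_{n_1+b}^2\le2n$, which contains $\mathcal A$, it follows that

$$
E\Big(\Big\|\sum_{t>n_1}\mathbf w_t\varepsilon_t\Big\|^2\,\Big|\,\mathcal G\Big)\le3\tau n .
$$

With (7), this gives $Q_T\le4\|\mathbf W'\boldsymbol\varepsilon\|^2/n\le C\tau$ with conditional probability at least $1/2$.

Finally, $\mathcal A^c$ and the failure of (4) for $\mathbf R$ have total probability $O(e^{-2L})$. By (5) this is negligible beside (11), and the theorem follows. □

## 4. Consistency of the VSA and VSB procedures

We first express the posterior odds through $\Delta_J$. Theorem 1 then bounds the error from above and Theorem 2 bounds it from below.

### 4.1. Bounds for the Bayes factors

Write $P(M_J|\mathbf y,\mathbf X)/P(M_T|\mathbf y,\mathbf X)=q^{j-\tau}\Theta_J$. Thus $\Theta_J=BF_{J1}/BF_{T1}$ for VSB, and $\Theta_J=BF_{FT}/BF_{FJ}$ for VSA. The next lemma is proved in the Appendix.

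**Lemma 1.** *For a design in $\mathcal D$, the following hold on $\mathcal A$ for $j\le m$.*

(a) *If $J\supsetneq T$, then $\Theta_J\le\{C\max(j,\psi)/n\}^{s/2}\exp\{(1+C/L)\Delta_J/2\}$.*

(b) *If $J\supset T$, $s=1$, $\mathbf X_T'\mathbf X_T\le2n\mathbf I$ and $0\le x\le\min(\Delta_J,n/L)$, then $\Theta_J\ge C^{-\tau}\sqrt{\psi/n}\,\exp\{(1-C/L)x/2\}$.*

(c) *For every $J$, $\log\Theta_J\le(n/2)\log(RSS_T/RSS_J)+CmL$.*

### 4.2. The worst-case error

**Theorem 3.** *There are constants $C>1$ and $0<c_0\le(eC)^{-2}$, depending only on $K$, with the following property. Under* (A1), (A2) *and $\ell\le c_0n$, both VSB and VSA satisfy, for all large $n$,*

$$
\frac1C\min\{1,C^{-\tau}r\}\ \le\ \sup_{\mathcal D}P(\widehat M\ne M_T)\ \le\ 2\sup_{\mathcal D}E\{1-P(M_T|\mathbf y,\mathbf X)\}\ \le\ C^\tau r .
$$

*The last two inequalities do not require $\ell\le c_0n$.*

**Proof.** The middle inequality holds because $\widehat M\ne M_T$ implies $P(M_T|\mathbf y,\mathbf X)\le1/2$.

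For the upper bound we may assume $C_1^\tau r\le1$, with $C_1\ge e$ a constant as large as we please, since otherwise the bound is trivial. Theorem 1 then applies, and its exceptional events have probability $o(r)$.

Suppose first that $J\not\supseteq T$, and put $J'=J\cup T$. By (2) and (A2),

$$
\delta_J:=\|(\mathbf I-\mathbf H_J)\mathbf X\boldsymbol\alpha\|^2\ge\ell\min_{i\in T\setminus\{1\}}\alpha_i^2,
$$

so $\delta_J/(mL)\to\infty$ uniformly. Also,

$$
RSS_J=\|\boldsymbol\varepsilon\|^2-Q_{J'}+\|(\mathbf H_{J'}-\mathbf H_J)\mathbf y\|^2\ge RSS_T+\delta_J/2-2Q_{J'} .
$$

On $\mathcal A$ we have $Q_{J'}\le28mL=o(n)$ and $RSS_T\le2n$. Lemma 1(c) thus gives $(\log\Theta_J)/(mL)\to-\infty$ uniformly. There are at most $e^{mL}$ models, and the prior odds are at most $e^{mL}$. So on $\mathcal A$ these models have total posterior odds at most $e^{-L}\le r$.

For $J\supsetneq T$, we use $\Delta_J\le Q_J$, Lemma 1(a) and Theorem 1(ii) to get

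$$
E\Big(\sum_{J\supsetneq T}q^s\Theta_J;\ \mathcal A\cap\mathcal A'\Big)\le\sum_{s=1}^{m-\tau}\frac{(kq)^s}{s!}\,C^{s\tau}\Big\{\frac{\max(j,\psi)}n\Big\}^{s/2}\sqrt L\,\omega^{(j-1)/2}.\tag{14}
$$

Here $j-1\le s\tau$, $\max(j,\psi)\le2s\tau\psi$ and $s^{s/2}\le s!$. The sum is therefore at most $\sum_{s\ge1}(C^\tau r)^s$, which is at most $2C^\tau r$ once $C_1\ge2C$. This proves the upper bound.

For the lower bound take the design of Theorem 2. Call the constant there $C_2$, and let $D\ge C_2$. On the event in that theorem, some $J\supset T$ with $s=1$ has

$$
\Delta_J\ge x:=2\log\{(D/C_2)^\tau k/g\},\qquad0\le x\le2L+2\tau\log D .
$$

For large $n$ we have $x\le n/L$ and $x/L\le3\tau$. Since $k/g=q^{-1}\sqrt{n/\psi}$, Lemma 1(b) gives $q\Theta_J\ge(D/C)^\tau$, with $C$ independent of $D$. Choose $D>C$. Then $M_J$ is more probable than $M_T$ on this event, and the proof is complete. □

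### 4.3. Thresholds for consistency

Call a procedure *uniformly consistent* if $P(M_T|\mathbf y,\mathbf X)\to1$ in probability, uniformly over $\mathcal D$. Both corollaries assume the hypotheses of Theorem 3. The first follows from it directly.

**Corollary 1.** *If $\tau$ is bounded, the worst-case probability of selecting a wrong model has exact order $\min(1,r)$. Uniform consistency holds if and only if*

$$
\psi\,k^2q^2\,\frac{n^{\tau-1}L^{\tau+1}}{\ell^{\tau}}\to0 .
$$

For example, take the original procedures with $k\asymp n^b$ and $\ell\asymp n^a$, where $0\le b<a\le1$. Then

$$
\text{VSB is uniformly consistent}\iff2b+\tau(1-a)<1,
$$

$$
\text{VSA is uniformly consistent}\iff3b+\tau(1-a)<1 .
$$

At $a=1$, the first statement extends the range $b<1/2$ of Moreno, Girón and Casella (2015) to adaptive designs.

**Corollary 2.** *Uniform consistency fails whenever $\tau\ge L$. Suppose moreover that $n/\ell\to\infty$ and $\log(1/g)\ge\epsilon L$ for a fixed $\epsilon>0$, and put*

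$$
\tau_*=\frac{\log\{n/(\psi k^2q^2)\}}{\log(n/\ell)} .
$$

*Then uniform consistency holds if $\limsup\tau/\tau_*<1$ and fails if $\liminf\tau/\tau_*>1$.*

**Proof.** Since $c_0\le(eC)^{-2}$, we have $C^{-\tau}r\ge e^{\tau-L}$, which proves the first claim. Next,

$$
2\log(C^{\pm\tau}r)=(\tau-\tau_*)\log(n/\ell)+\tau\log(1+L/\tau)+\log L\pm2\tau\log C .
$$

Here $\tau_*\log(n/\ell)\asymp L$ and $\tau_*=o(L)$. If $\limsup\tau/\tau_*<1$, the first term is below a negative multiple of $L$ and the others are $o(L)$. If $\liminf\tau/\tau_*>1$, the first term exceeds $2\tau\log C$. Theorem 3 gives both conclusions. □

### 4.4. Extensions

The Bayes factors enter only through Lemma 1. The Schwarz weights $\Theta_J=n^{-(j-\tau)/2}(RSS_T/RSS_J)^{n/2}$ satisfy that lemma with $\psi=1$. Theorem 3 therefore also holds for BIC, and for the penalties $j\{\log n+2\log(1/q)\}$.

The model prior can be changed as well. The hierarchical uniform prior gives $M_J$ a probability proportional to $\binom{k-1}{j-1}^{-1}$.

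**Theorem 4.** *Define $L$, $g$ and $r$ with $q=1/k$, and suppose in addition that $\ell\ge mLn^\epsilon$ for a fixed $\epsilon>0$. Then Theorem 3 and its corollaries hold for the hierarchical uniform prior, with constants that also depend on $\epsilon$.*

**Proof.** Adding one regressor to $T$ has prior odds $\tau/(k-\tau)\ge q$, so the lower bound is unchanged. All prior odds against $M_T$ are at most $k^\tau\le e^{mL}$, so the models $J\not\supseteq T$ are treated as before.

The supersets of $T$ of size $j$ have total prior odds $\binom{j-1}s\le2^j$, and this replaces $(kq)^s/s!$ in (14). The $s$th term is then at most $C^{s\tau}r\,(m\omega/n)^{(s-1)/2}$, where $m\omega/n\le2n^{-\epsilon}$. Since $r\ge n^{-1/2}$, the reduction $C_1^\tau r\le1$ gives $C^\tau\le n^{\epsilon/4}$ when $C_1$ is large. The sum is again at most $2C^\tau r$. □

## 5. Comparison with nonrandom designs

To isolate the cost of feedback we repeat the calculation for a nonrandom design in $\mathcal D$. Bounds of this kind are known; compare Rossell (2022).

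Now $\Delta_J\sim\chi^2_s$. Outside an event of probability $O(e^{-2L})$ we have $\Delta_J\le16sL$ for all $J\supsetneq T$, and

$$
E(e^{\Delta_J/2};\Delta_J\le16sL)=\frac{(8sL)^{s/2}}{\Gamma(s/2+1)}\le(CL)^{s/2}.
$$

Using this in place of Theorem 1(ii) gives

$$
E\{1-P(M_T|\mathbf y,\mathbf X)\}\le Cg\sqrt{\tau L}.
$$

Consider VSB with $k=n^2$, $q=1/k$ and $\ell=n/\log n$. Take $m=\lfloor n^{0.4}\rfloor$, and let the nonzero slopes equal $\tau^{-1/2}$. Conditions (A1) and (A2) hold. For nonrandom designs the procedure is consistent for every $\tau<m$. For adaptive designs obeying the same eigenvalue bound, Corollary 2 puts the critical size at $\log n/\log\log n$.

## 6. Discussion

Theorem 3 extends the consistency of the intrinsic procedures to adaptive designs of growing dimension and shows where that consistency ends. We add four remarks.

1. The two ways of encompassing have worst-case errors of the same order when $k$ is fixed. When $k$ grows, their rates $r$ differ by $\sqrt k$, in favor of selection from below.

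2. The theorem indicates how to choose the model prior. If the true model may have as many as $\bar\tau$ regressors, $q$ should make $C^{\bar\tau}r$ small, with $r$ evaluated at $\tau=\bar\tau$. The penalty per regressor must then grow with $\bar\tau\log(n/\ell)$. A correction for multiplicity alone does not provide this.

3. The least favorable design depends on $n$. Like the example of Lai and Wei (1982), it uses past errors, so it is tuned to the true parameter. It shows what can be guaranteed from (2), and does not show that any particular sequential scheme performs badly.

4. For growing $\tau$ the two bounds differ by a factor exponential in $\tau$. We therefore obtain the exact constant in the critical size only when $n/\ell\to\infty$. We have not tried to optimize the signal condition (A2) or the restriction $L\le n^{1/4}$.

## APPENDIX: PROOF OF LEMMA 1

On $\mathcal A$ we have $RSS_J=n\{1+O(1/L)\}$ whenever $J\supseteq T$ and $j\le2m$. For every $J$ with $j\le m$,

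$$
n/2\le RSS_{J\cup T}\le RSS_J\le RSS_1\le2\|\boldsymbol\varepsilon\|^2+2K\tau n\le n^2 .
$$

For $0<B\le1$, the ratio $(1+h)/(B+h)$ is nonincreasing in $h$, and

$$
B^{-1}e^{-h/B}\le\frac{1+h}{B+h}\le B^{-1}.\tag{15}
$$

*Part* (a). For VSB, start from $f_{J1}$ and make three changes.

- Remove the factor $\{h/(1+h)\}^{s/2}$, which is at most $\{(j+1)/n\}^{s/2}$.
- Replace $\mathcal B_{1J}$ by $\mathcal B_{1T}$. This costs at most $(RSS_T/RSS_J)^{n/2}$.
- Replace $h$ by $h(\tau+1)/(j+1)$. This costs at most $\{(j+1)/(\tau+1)\}^{(\tau-1)/2}\le e^{s/2}$.

The result is $f_{T1}$.

For VSA both integrands have the same $h\le(k+1)/n$, and

$$
\frac{f_{FT}}{f_{FJ}}=\Big(\frac h{\mathcal B_{TF}+h}\Big)^{s/2}\Big(1+\frac{\Delta_J/RSS_J}{1+h/\mathcal B_{TF}}\Big)^{(n-j)/2},\tag{16}
$$

with $\mathcal B_{TF}=1-O(1/L)$.

In both cases $\Theta_J\le\{C\max(j,\psi)/n\}^{s/2}(1+\Delta_J/RSS_J)^{n/2}$, which gives (a).

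*Part* (b). For VSB, the bound on $\mathbf X_T'\mathbf X_T$ gives $RSS_1\le Cn$, so $\mathcal B_{1J}\ge c$. Apply the lower bound in (15) to $f_{J1}$ on $[\pi/4,\pi/2]$, and the upper bound to $f_{T1}$ everywhere. This yields

$$
\Theta_J\ge C^{-\tau}n^{-1/2}(1+\Delta_J/RSS_J)^{(n-1)/2}.
$$

For VSA, $f_{FJ}$ is proportional to $\sin^{k-j}\varphi$ times $(1+h)^{(n-k)/2}(\mathcal B_{JF}+h)^{-(n-j)/2}$. The logarithm of the second factor has derivative $O(k+n/L)=o(n)$ in $h$, so it varies by $o(k)$ over the range of integration. The integral of $f_{FJ}$ over $[0,\pi/6]$ is therefore at most $3^{-(k-j)/2}e^{o(k)}\le3^{j/2}$ times its integral over $[\pi/3,\pi/2]$.

Thus the region $\varphi\ge\pi/6$, where $h\ge k/(4n)$, carries a fraction at least $C^{-\tau}$ of $\int f_{FJ}$. Since $h/\mathcal B_{TF}=O(1/L)$, (16) gives

$$
\Theta_J\ge C^{-\tau}\sqrt{k/n}\,\{1+(1-C/L)\Delta_J/n\}^{(n-j)/2}.
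$$

In both cases (b) follows on replacing $\Delta_J$ by $x\le n/L$ and using $\log(1+u)\ge u-u^2/2$.

*Part* (c). Every Bayes factor involved compares models of size at most $m$ and has $1/(2n)\le\mathcal B\le1$. Apply (15) in (1), restricting the integral to $[1/(2n),1/n]$ for the lower bound. This gives $\log BF=-(n/2)\log\mathcal B+O(m\log n)$. Subtracting two such expressions proves (c). □
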